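# Random Exploration Is Exponential Only in the Number of Policy Improvement Steps

Claude

*Autonomous unpublished manuscript*

## Abstract

The effective horizon explains why reinforcement learning (RL) is easy when one policy improvement step, with a short lookahead, turns the random policy into an optimal one. A second step is much harder to learn, because it uses the values of the first improved policy in states which that policy almost never visits. We show that any $k$ steps of *exact* natural policy gradient, an idealized form of PPO, can be reproduced to accuracy $\epsilon$ in any MDP from $(Ak\beta)^{O(k)}\,Td/\epsilon^3$ episodes. Here $A$ is the number of actions, $\beta$ is the total step size, $T$ is the horizon, and $d$ is the complexity of a function class containing the $k$ exact Q-functions. Our algorithm, NEST, uses only random exploration and in-distribution regression. It needs no resets, coverage, action gap or Bellman completeness. A lower bound shows that for large steps the exponent is optimal up to a constant factor. The resulting complexity measure can be $O(\log T)$ when the effective horizon is $\Omega(T)$. We also show that the usual on-policy loop has no such guarantee: with a critic that is accurate in distribution, it can fail even when the effective horizon is $O(\log T)$.

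## 1 Introduction

Deep RL explores by taking random actions, and it learns with function approximators that can be trusted only on their training distribution. Laidlaw et al. (2023, 2024) found a condition under which these tools suffice: acting greedily is optimal after a few steps of value iteration on the random policy's Q-function. Their algorithm SQIRL then has sample complexity exponential only in an *effective horizon*. They also report environments that PPO solves and SQIRL does not, and they leave these unexplained.

One source of such environments is easy to describe. Suppose that a choice pays off only after the agent has acquired a skill, and that exercising the skill takes many timesteps. Value iteration must look ahead through all of those timesteps, so the effective horizon is large. Policy iteration needs two steps: one to acquire the skill and one to revise the choice.

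This suggests a basic question. *If an MDP is solved by a few steps of exact policy iteration, is it easy to learn?* Exact policy iteration updates every state at once, including states that are exponentially unlikely under every policy tried so far. Its next step can be determined by those states. Classical analyses therefore assume that the training distribution already covers them.

We answer the question positively, without that assumption. NEST learns each improvement step in stages, and it relearns the earlier steps wherever a new stage needs them. A direct recursion of this kind costs $T^{O(k)}$. Two facts remove the horizon from the base of the exponential:

- The number of stages can be bounded in terms of the step sizes, because each large departure from random behavior must be paid for by an increase in value.
- A small error in a policy causes a small error in its advantages, *summed over the whole episode*.

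The final bound is linear in $T$ for every $k$. We also derive a guarantee for classical policy iteration, prove a lower bound on the exponent, and show why ordinary on-policy updates do not suffice.

## 2 Setup and Related Work

An episodic MDP has horizon $T$, an arbitrary measurable state space, and $A\ge2$ actions. The timestep is part of the state. Rewards $R(s,a)$ are nonnegative and sum to at most 1 along every trajectory. The learner can only run episodes from the initial distribution.

For a policy $\pi$, let $Q^\pi$, $V^\pi$ and $\mathrm{Adv}^\pi=Q^\pi-V^\pi$ be its action values, values and advantages. If $\pi$ has memory, these are functions of the history $h_t$, which ends in $s_t$. The expected return is $J(\pi)$, and $J^*$ is its maximum.

Let $\mathrm{QVI}(Q)(s,a)=R(s,a)+E[\max_{a'}Q(s',a')\mid s,a]$. A Q-function has *gap* $\Delta\in(0,1]$ if, in every state, each non-maximizing action is at least $\Delta$ below the maximum. An MDP is *$n$-QVI-solvable* if every greedy policy for $\mathrm{QVI}^{n-1}(Q^{\pi^{\rm rand}})$ is optimal. The stochastic effective horizon $\bar H$ of Laidlaw et al. (2024) is the least value of $n+\log_A(1/\Delta^2)$ over such $n$, where $\Delta$ is the gap of that function.

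### 2.1 Related work

Analyses of approximate policy iteration and natural policy gradient pay for distribution shift through a coverage coefficient (Kakade and Langford, 2002; Munos, 2003; Agarwal et al., 2021). This coefficient can be exponential in $T$ even when one improvement step is enough. Guarantees without coverage use structure such as low eluder dimension, whether exploration is strategic (Jin et al., 2021; Liu et al., 2023) or random (Dann et al., 2022). Golowich et al. (2024) show that regression does not suffice for RL in general, and they ask for which MDPs it does; see also Rohatgi and Foster (2025). To our knowledge, no earlier result gives such a reduction from the sole dynamical condition that $k\ge2$ exact improvement steps succeed.

With a simulator, several steps of policy iteration can be computed by nested rollouts (Yan et al., 2004; Cazenave, 2009), at a cost that grows by a factor of order $AT$ per level (Li and Bertsekas, 2024). Cetin et al. (2025) and Zhang and Jaillet (2025) evaluate gradient iterations recursively in convex multistage programs, avoiding an exponential dependence on the horizon. They require conditional simulation from a given history.

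NEST builds on the roll-in and regression scheme of SQIRL, which resembles forward training (Ross and Bagnell, 2010). Du et al. (2019) also retrain later predictors recursively, and they bound the recursion using linear structure. Our signed advantage labels follow Agarwal et al. (2021). Lemma B.2 uses the relation between advantages and outcome-conditioned action probabilities from hindsight credit assignment (Harutyunyan et al., 2019).

## 3 The Improvement Horizon and NEST

We study the natural policy gradient update (Kakade, 2001). It is the exact maximizer of the PPO surrogate (Schulman et al., 2017) when clipping is replaced by a penalty on $\mathrm{KL}(\pi^{j+1}\|\pi^j)$. Large steps make it a smoothed form of policy iteration.

**Definition 3.1 (Exact iterates).** A *schedule* is a sequence $\eta=(\eta_0,\dots,\eta_{k-1})$ of positive step sizes. Let $\pi^0$ be the uniformly random policy, let $Q^j=Q^{\pi^j}$, and define
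$$\pi^{j+1}(a\mid s)\propto\pi^j(a\mid s)\exp\big(\eta_jQ^j(s,a)\big).$$
Set $\beta=\max\{1,\sum_j\eta_j\}$ and $H(\eta)=k\log_A(Ak\beta)$.

**Definition 3.2 (Improvement horizon).** The *improvement horizon* $H_\epsilon$ is the least value of $H(\eta)$ over integer schedules with $J(\pi^k)\ge J^*-\epsilon$.

Like $\bar H$, this quantity combines a depth with a precision, and it can be computed from a tabular model. It requires neither exact optimality nor a gap.

**Lemma 3.3.** *Let $\epsilon\in(0,1/2]$.*

*(a) If an MDP is 1-QVI-solvable with gap $\Delta$, then $H_\epsilon\le1+\log_A\lceil\Delta^{-1}\log(AT/\epsilon)\rceil$.*

*(b) For each $T\ge3$, there is a two-action MDP with $\bar H>(T-1)/2$ and $H_\epsilon=O(\log(T\log(T/\epsilon)))$. Two improvement steps achieve this bound.*

Proofs are in the appendices.

### 3.1 NEST

**Roll-ins and controllers.** A *roll-in* $\nu$ starts an episode, acts until a stopping time, and then hands over control if the episode has not ended. Let $|\nu|$ be the probability of a handover. A *controller* then acts using the history since the handover. It may *quit* after observing a state, and from then on it acts uniformly. The procedure $\mathrm{NEST}(j,\nu)$, for nested estimation in stages, learns a controller that imitates $\pi^j$ after $\nu$.

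**Stages and windows.** The policies depend only on the centered Q-functions
$$G^i(s,a)=Q^i(s,a)-\tfrac1A\textstyle\sum_{a'}Q^i(s,a').$$
Each stage fits its own estimates $g^0,g^1,\dots$ of these functions. They define policies $p^i\propto\exp(\sum_{l<i}\eta_lg^l)$, with $p^0$ uniform. For a stage that starts at time $t_0$, define the likelihood ratios
$$L^i_t=\prod_{u=t_0}^t A\,p^i(a_u\mid s_u),\qquad L^i_{t_0-1}=1.$$
Let $\tau_i$ be the first time $t\ge t_0$ at which
$$L^l_{t-1}\,A\,p^l(a\mid s_t)\notin[1/4,4]\quad\text{for some action }a\text{ and some }l\le i.$$
If there is no such time, let $\tau_i=T$. The *window* is $W_i=\{t_0,\dots,\tau_i\}$. Within it, random exploration covers the states visited by $p^0,\dots,p^i$. The windows shrink as $i$ grows, and $W_i$ depends only on $g^0,\dots,g^{i-1}$.

> **Algorithm 1: $\mathrm{NEST}(j,\nu)$, with $S$ stages and sample size $m$.**
>
> If $j=0$, return the uniform policy. Otherwise set $\nu_1=\nu$. For each stage $n=1,\dots,S$:
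>
> 1. For $i=0,\dots,j-1$:
>    - Let $\mu$ run $\nu_n$, act uniformly throughout $W_i$, and hand over.
>    - Set $c\leftarrow\mathrm{NEST}(i,\mu)$.
>    - Let $\tilde c$ play $p^i$ throughout $W_i$ and then run $c$.
>    - Fit $g^i$ by regression on $m$ fresh examples, generated as below.
> 2. Let $\nu_{n+1}$ run $\nu_n$, play $p^j$ throughout $W_j$, and hand over.
>
> Return the controller that goes through the stages in order, playing each stage's $p^j$ throughout its window $W_j$. It quits if the episode outlasts the last stage.

**Generating an example.** Draw a time $t\in\{1,\dots,T\}$, an action $a$ and a sign $\sigma$, uniformly and independently. Run $\nu_n$, and then act uniformly until time $t$.

- If $\nu_n$ has not handed over by time $t$, or if $t\notin W_i$, output $(\bot,a,0)$. Here $\bot$ is a dummy state on which all target functions are zero.
- Otherwise, play $a$ if $\sigma=1$ and a fresh uniform action if $\sigma=-1$. Finish the episode with $\tilde c$, applied to the history since the handover. Output $(s_t,a,y)$ with $y=2\sigma\sum_{u\ge t}R(s_u,a_u)$.

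**Regression assumptions.** Our labels are slightly biased, so the oracle must tolerate bias. The fitted Q-iteration condition of Laidlaw et al. (2024) makes a similar demand.

**Assumption 3.4.** There are $\alpha\ge1$ and a function $m(\rho,\delta)$ with the following property. Let $f\in\{G^0,\dots,G^{k-1}\}$, and take any distribution of $(s,a,y)$ with $|y|\le2$. Given $m(\rho,\delta)$ independent samples, with probability at least $1-\delta$ the oracle returns a bounded function $g$ satisfying
$$E(g-f)^2\le\alpha\,E\big(E[y\mid s,a]-f\big)^2+\rho. \tag{1}$$

Both expectations are under the training distribution. Appendix A shows that least squares satisfies (1) for finite classes, and for classes of finite pseudo-dimension, that contain these $k$ functions.

**Theorem 3.5 (Reproducing exact policy improvement).** *Fix any MDP, any schedule, and $\epsilon,\delta\in(0,1)$. Suppose Assumption 3.4 holds, and set*
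$$b=\lceil256Ak\beta\rceil,\qquad q=\lceil60k\log_2(\alpha Ak\beta)+4\log_2(1/\epsilon)\rceil,\qquad S=bq,$$
$$M=10^5\alpha A^2S\beta^2,\qquad\rho=\frac{\epsilon^2}{2TM^k},\qquad m=m\big(\rho,\delta/(S+1)^k\big).$$
*Run NEST at level $k$ from the start of the episode. It makes fewer than $(S+1)^k$ oracle calls, each using $m$ episodes. With probability at least $1-\delta$, the trajectory distribution of its output is within total variation distance $\epsilon$ of that of $\pi^k$. In particular, its return is at least $J(\pi^k)-\epsilon$.*

*With $S=T$ in place of $S=bq$, the same holds for every update rule $\pi^j\propto\exp(\sum_{i<j}w_{ji}Q^i)$ with $\sum_i|w_{ji}|\le\beta$ and $\beta\ge 1$, when the $p^j$ use the same weights.*

For natural policy gradient, neither $S$ nor $M$ depends on $T$. In the corollaries, the oracle is least squares over a finite class $\mathcal F$ of $[-1,1]$-valued functions, and $d=\log(3|\mathcal F|/\delta)$. Each conclusion holds with probability at least $1-\delta$, and the constants in $O(\cdot)$ are absolute.

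**Corollary 3.6 (Sample complexity).** *If $\mathcal F$ contains $G^0,\dots,G^{k-1}$, then NEST attains return $J(\pi^k)-\epsilon$ with at most*
$$A^{O(H(\eta))}\,Td/\epsilon^3=(Ak\beta)^{O(k)}\,Td/\epsilon^3$$
*episodes. Suppose instead that only a bound $H\ge H_\epsilon$ is known, and that $\mathcal F$ contains these functions for a schedule attaining $H_\epsilon$. Then $A^{O(H)}Td/\epsilon^3$ episodes suffice to find a $3\epsilon$-optimal policy.*

**Corollary 3.7 (Classical policy iteration).** *Let $\bar\pi^0$ be uniform, and let $\bar\pi^{j+1}$ be uniform on the maximizers of $Q^{\bar\pi^j}$. Suppose that for each $j<k$, the function $Q^{\bar\pi^j}$ has gap $\Delta$ and its centered version is in $\mathcal F$. Then $(ATk/\Delta)^{O(k)}d/\epsilon^3$ episodes suffice to attain return $J(\bar\pi^k)-2\epsilon$.*

Thus RL reduces to polynomially many regressions of polynomial size whenever policy iteration converges in a constant number of steps with inverse-polynomial gaps. Improvement steps can also be combined with lookahead.

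**Corollary 3.8 (Lookahead).** *Let $U^l=\mathrm{QVI}^{l-1}(Q^{\pi^k})$. Suppose that $U^n$ has gap $\Delta$, that all its greedy policies are optimal, and that $\mathcal F$ contains $G^0,\dots,G^{k-1},U^1,\dots,U^n$. Then $A^{O(H(\eta)+n)}\Delta^{-3}\,\mathrm{poly}(T,d,1/\epsilon)$ episodes suffice to find an $\epsilon$-optimal policy.*

The empty schedule, with $k=0$ and $H(\eta)=0$, gives the SQIRL bound up to a polynomial. Table 1 compares the two methods.

| Condition on the MDP | SQIRL bound | Our bound |
|---|---|---|
| $n$-QVI-solvable with gap $\Delta$ | $\mathrm{poly}(T,A^n,1/\Delta)$ | $\mathrm{poly}(T,A^n,1/\Delta)$ |
| Solved by $k$ natural policy gradient steps | can be $2^{\Omega(T)}$ at $k=2$ | $T(Ak\beta)^{O(k)}$ |
| Solved by $k$ policy iteration steps with gap $\Delta$ | can be $2^{\Omega(T)}$ at $k=2$ | $(ATk/\Delta)^{O(k)}$ |

*Table 1: Bounds on the number of episodes, omitting $d$ and $\epsilon$.*

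## 4 Lower Bounds

For large steps, the exponent in Corollary 3.6 cannot be improved by more than a constant factor. The hard instances are the standard combination locks.

**Theorem 4.1.** *There is an absolute constant $C$ with the following property. Take $k$ equal steps of size $\lambda\ge\max\{k,C\log^2A\}$, and let $H=H(\eta)$. There are a family of deterministic MDPs with horizon $T\le H$ and a class $\mathcal F$ with $|\mathcal F|\le kA^T$ such that:*

- *In each MDP, $\mathcal F$ contains $G^0,\dots,G^{k-1}$, and $J(\pi^k)\ge3/4$.*
- *Any algorithm that attains return at least $1/2$ with probability at least $1/2$ on each MDP needs at least $A^{H/7}/4-1$ episodes.*

One might hope that the ordinary on-policy loop, given more iterations, would match NEST. To test this, define the *on-policy iteration at resolution $N$*. It starts from the uniform policy and applies the update of Definition 3.1 with the following critic. At states that the current policy visits with probability at least $1/N$, the critic equals that policy's exact Q-function. Elsewhere it is zero.

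**Proposition 4.2.** *For each $n\ge70$, there is a 1-QVI-solvable MDP with $A=2$, $T=n+1$, $J^*=1$, gap $1/(20n)$, and at most three states per timestep, with the following property. If $20\le N\le2^{n/16}$, then every iterate of the on-policy iteration at resolution $N$ has return at most $1/2+2^{-n/2}$, for every sequence of positive step sizes.*

This critic has on-policy mean squared error at most $3/N$ at each timestep, and $\bar H=O(\log T)$. A small effective horizon and accurate in-distribution regression therefore do not, by themselves, imply that a PPO-style loop succeeds. NEST solves the same MDP with polynomially many episodes.

## 5 Conclusion

Random exploration and regression can reproduce any short run of exact policy improvement, even when the resulting policy visits states that are exponentially unlikely at initialization. The cost is exponential in the number of steps and linear in the horizon.

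The results have limits. The upper bound is not useful for schedules with thousands of small steps, and the lower bound is worst-case rather than instance-wise. Proposition 4.2 concerns an idealized critic, not a particular neural implementation. We have not measured the improvement horizon of benchmark environments, although the tabular BRIDGE models of Laidlaw et al. (2023) make this possible.

# Appendix

## A Least-squares regression oracles

**Lemma A.1.** *Least squares over a finite class $\mathcal F$ of $[-1,1]$-valued functions satisfies (1) for each $f\in\mathcal F$, with $\alpha=8$ and $m(\rho,\delta)=\lceil176\log(|\mathcal F|/\delta)/\rho\rceil$.*

*Proof.* Write $\bar y=E[y\mid s,a]$, $B=\|\bar y-f\|_2$ and $\iota=\log(|\mathcal F|/\delta)/m$. For $g\in\mathcal F$, let $D=\|g-f\|_2$ and $Z=(g-y)^2-(f-y)^2$. Then $|Z|\le12$, $EZ^2\le36D^2$ and $EZ\ge D^2-2DB$.

By Bernstein's inequality and a union bound, with probability $1-\delta$, each $EZ$ exceeds its empirical mean by at most $D\sqrt{72\iota}+16\iota$. For the least-squares solution the empirical mean is nonpositive. Hence
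$$D^2\le2DB+D\sqrt{72\iota}+16\iota\le D^2/2+4B^2+88\iota.\qquad\square$$

For a bounded class of pseudo-dimension $v$, least squares satisfies
$$\|g-\bar y\|_2^2\le2\inf_{f\in\mathcal F}\|f-\bar y\|_2^2+\widetilde O\big((v+\log(1/\delta))/m\big)$$
with probability $1-\delta$ (Koltchinskii, 2006, as applied in Appendix B.3 of Laidlaw et al., 2024). The triangle inequality then gives (1) with $\alpha=6$.

## B Proofs

### B.1 Proof of Lemma 3.3

(a) Take one step of size $\lceil\Delta^{-1}\log(AT/\epsilon)\rceil$. In each state, $\pi^1$ takes a non-greedy action with probability at most $\epsilon/T$. It can therefore be coupled with an optimal policy so that they disagree with probability at most $\epsilon$.

(b) Let $n=T-1$. In the first state, one action pays $1/2$ and moves to a sink. The other enters a corridor of length $n$. At each corridor state, one action pays $1/n$ and advances, and the other pays nothing and moves to the sink. Thus $J^*=1$.

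The random policy has value less than $1/n$ in the corridor. So $\mathrm{QVI}^{l-1}(Q^0)$ values entering at less than $l/n$, and the MDP is not $l$-QVI-solvable for any $l\le n/2$.

Now take $\eta_0=\lceil n\log(2n/\epsilon)\rceil$ and $\eta_1=6\eta_0$. Under both $\pi^1$ and $\pi^2$, the log-odds of advancing in the corridor are at least $\eta_0/n$. Each policy thus completes the corridor with probability at least $1-\epsilon/2\ge3/4$. Under $\pi^2$, the log-odds of entering are at least $-\eta_0/2+\eta_1/4=\eta_0$. Hence $J(\pi^2)\ge1-\epsilon$ and $H_\epsilon\le2\log_2(28\eta_0)$. $\square$

### B.2 Proof of Theorem 3.5

For a controller $c$ started at state $s$, with action distributions $c_t$, define
$$\mathrm{err}_j(c;s)=P_c(\text{quit})+E_c\sum_{t\text{ before quitting}}\mathrm{KL}\big(c_t\,\|\,\pi^j(\cdot\mid s_t)\big).$$
Let $\mathrm{err}_j(c;\nu)$ be its expectation over the handover state of $\nu$. Throughout, episodes without a handover contribute zero; we never condition on a handover. We repeatedly use the standard inequality $\|\sqrt p-\sqrt{p'}\|_2^2\le\mathrm{KL}(p\|p')$.

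**Lemma B.1.** *Suppose the logits of two softmax distributions $p$ and $\pi$ differ by at most $z$ in each coordinate. Then both KL divergences between them are at most $z^2/2$. Moreover, every distribution $r$ satisfies $\mathrm{KL}(r\|p)\le2\,\mathrm{KL}(r\|\pi)+z^2$.*

*Proof.* The function $f=\log(\pi/p)$ takes values in an interval of length $2z$. Hoeffding's lemma gives $0=\log E_\pi e^{-f}\le-E_\pi f+z^2/2$. This and symmetry prove the first claim. The Donsker–Varadhan inequality and Hoeffding's lemma give
$$E_rf\le\mathrm{KL}(r\|\pi)+\log E_\pi e^f\le\mathrm{KL}(r\|\pi)+z^2.$$
Finally, $\mathrm{KL}(r\|p)=\mathrm{KL}(r\|\pi)+E_rf$. $\square$

The next lemma prevents errors from growing by a factor of $T$ at each level.

**Lemma B.2 (Stability of advantages).** *Let $\pi=\pi^j$ and $e=\mathrm{err}_j(c;s)$. The trajectory laws of $c$ and $\pi$ from $s$ are within total variation distance $\sqrt{2e}$, so $(V^c-V^\pi)^2(s)\le2e$. Moreover,*
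$$E_c\sum_{t\text{ before quitting}}\big(\mathrm{Adv}^c(h_t,a_t)-\mathrm{Adv}^\pi(s_t,a_t)\big)^2\le800e.$$

*Proof.* Let $\bar c$ follow $c$ until it quits and follow $\pi$ afterwards. The KL divergence between the trajectory laws of $\bar c$ and $\pi$ is $\kappa=e-P_c(\text{quit})$. By Pinsker's inequality, the distance in the first claim is at most $P_c(\text{quit})+\sqrt{\kappa/2}\le\sqrt{2e}$.

*Comparing $\bar c$ with $\pi$.* Append to the trajectory a bit $Y$ that equals 1 with probability $(1+\text{total reward})/3$. This does not change the KL divergence. All conditional probabilities of $Y$ given part of the trajectory lie in $[1/3,2/3]$.

Fix a history $h$. Under $\bar c$, let $p$ be the action distribution at $h$, and put
$$u=P(Y=1\mid h),\qquad w_y(a)=\frac{P(Y=y\mid h,a)}{P(Y=y\mid h)}\in[1/2,2].$$
Then $pw_y$ is the action distribution given $h$ and $Y=y$. Define $p',u',w'_y$ in the same way under $\pi$.

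Apply the chain rule for KL divergence, revealing $Y$ first, and keep only the terms for actions. This gives
$$E_{\bar c}\sum_t\sum_{y\in\{0,1\}}\mathrm{KL}(pw_y\,\|\,p'w'_y)\le3\kappa. \tag{2}$$
Next, we have $(w_y-w'_y)^2\le8\big(\sqrt{w_y}-\sqrt{w'_y}\big)^2$ and
$$\sqrt p\,\Big(\sqrt{w_y}-\sqrt{w'_y}\Big)=\Big(\sqrt{pw_y}-\sqrt{p'w'_y}\Big)+\Big(\sqrt{p'}-\sqrt p\Big)\sqrt{w'_y}.$$
Therefore
$$E_p(w_y-w'_y)^2\le16\,\mathrm{KL}(pw_y\|p'w'_y)+32\,\mathrm{KL}(p\|p'). \tag{3}$$
Since $w_1=1+\mathrm{Adv}^{\bar c}/(3u)$ and $w_0=1-\mathrm{Adv}^{\bar c}/(3(1-u))$, and likewise for $\pi$,
$$\mathrm{Adv}^{\bar c}-\mathrm{Adv}^\pi=3uu'(w_1-w'_1)-3(1-u)(1-u')(w_0-w'_0).$$
The square of this expression is at most $\frac{32}9\sum_y(w_y-w'_y)^2$. Summing over $t$ and using (2) and (3),
$$E_{\bar c}\sum_t(\mathrm{Adv}^{\bar c}-\mathrm{Adv}^\pi)^2\le\tfrac{32}9(48+64)\kappa\le400\kappa.$$

*Comparing $c$ with $\bar c$.* The two controllers have the same law until quitting. Let $Z$ be the value of $V^{\pi^0}-V^\pi$ at the state where $c$ quits, with $Z=0$ if it does not quit. Before quitting,
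$$(\mathrm{Adv}^c-\mathrm{Adv}^{\bar c})(h_t,a_t)=E[Z\mid h_t,a_t]-E[Z\mid h_t].$$
These are orthogonal martingale increments. Their expected sum of squares is at most $EZ^2\le P_c(\text{quit})$.

Combining the two comparisons gives the bound $800\kappa+2P_c(\text{quit})\le800e$. $\square$

Now fix a stage. Write $P^i$ and $E^i$ for probability and expectation when its roll-in is followed by $p^i$. The ratio $L^i$ is the density of $P^i$ with respect to $P^0$. The events $t\in W_i$ and $t=\tau_i$ are determined before $a_t$ is chosen. For $l\le i$, the definition of the window gives
$$L^l_t\in[1/4,4]\ \text{ for }t<\tau_i,\qquad L^l_{\tau_i}\le4A. \tag{4}$$

Call $g^i$ *$X$-accurate* if
$$E^0\sum_{t\in W_i}\max_a(g^i-G^i)^2(s_t,a)\le X.$$
Let $z_i(s)=\max_a|\sum_{l<i}\eta_l(g^l-G^l)(s,a)|$ be the error in the logits of $p^i$. By Cauchy–Schwarz, $z_i^2\le\beta\sum_{l<i}\eta_l\max_a(g^l-G^l)^2$. So if $g^0,\dots,g^{j-1}$ are $X$-accurate, then (4) and the nesting of the windows give
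$$E^j\sum_{t\in W_j}z_i(s_t)^2\le4\beta^2X\qquad\text{for all }i\le j. \tag{5}$$

**Lemma B.3 (Few stages suffice).** *Suppose that $g^0,\dots,g^{j-1}$ are $X$-accurate in each of the $S$ stages of $\mathrm{NEST}(j,\nu)$, where $X\ge2^{-q}$. Then its output $c$ satisfies $\mathrm{err}_j(c;\nu)\le7S\beta^2X$.*

*Proof.* By Lemma B.1 and (5), the KL part of the error is at most $2S\beta^2X$. It remains to bound the quitting probability $|\nu_{S+1}|$.

*Ending a stage requires divergence.* In stage $n$, let
$$K_{n,i}=E^j\sum_{t\in W_j}\mathrm{KL}\big(p^j(\cdot\mid s_t)\,\|\,p^i(\cdot\mid s_t)\big).$$
This is the KL divergence between $P^j$ and $P^i$ on trajectories through the action at time $\tau_j$. Let $\mathcal E_i$ be the event that some action at time $\tau_j$ would take $L^i$ outside $[1/4,4]$. Under $P^0$, such an action is taken with conditional probability at least $1/A$, and then $(\sqrt{L^i}-1)^2\ge1/4$. With all ratios evaluated at $\tau_j$,
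$$\frac{P^0(\mathcal E_i)}{4A}\le E^0\big(\sqrt{L^i}-1\big)^2\le2E^0\big(\sqrt{L^i}-\sqrt{L^j}\big)^2+2E^0\big(\sqrt{L^j}-1\big)^2\le2K_{n,i}+2K_{n,0}.$$
By (4), $P^j(\mathcal E_i)\le4P^0(\mathcal E_i)$. Stage $n+1$ is reached only if some $\mathcal E_i$ with $1\le i\le j$ occurs. Hence
$$|\nu_{n+1}|\le32A\sum_{i=1}^j(K_{n,i}+K_{n,0}). \tag{6}$$

*Divergence is paid for by value.* Jensen's inequality, applied to the normalizing constant, gives $\log(\pi^{l+1}/\pi^l)\le\eta_l\mathrm{Adv}^{\pi^l}$. By Lemma B.1, at each state,
$$\begin{aligned}\mathrm{KL}(p^j\|p^i)&\le2\,\mathrm{KL}(p^j\|\pi^j)+2E_{a\sim p^j}\log\frac{\pi^j(a)}{\pi^i(a)}+z_i^2\\&\le z_j^2+z_i^2+2\sum_{l=i}^{j-1}\eta_l\,E_{a\sim p^j}\mathrm{Adv}^{\pi^l}.\end{aligned}$$
Sum this over the timesteps of the $b$ consecutive stages $n,\dots,n+b-1$. These timesteps form an interval between two stopping times. In expectation, the sum of $\mathrm{Adv}^{\pi^l}$ telescopes to the rewards in the interval, plus $V^{\pi^l}$ just after it, minus $V^{\pi^l}$ at its start. This quantity is at most 1, and the interval is entered with probability $|\nu_n|$. With (5), we obtain
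$$\sum_{n'=n}^{n+b-1}K_{n',i}\le2\beta|\nu_n|+8b\beta^2X.$$
The masses $|\nu_n|$ are nonincreasing, so (6) yields
$$b\,|\nu_{n+b}|\le64Ak\big(2\beta|\nu_n|+8b\beta^2X\big).$$
Since $b\ge256Ak\beta$, we get $|\nu_{n+b}|\le|\nu_n|/2+512Ak\beta^2X$. Applying this $q$ times gives
$$|\nu_{S+1}|\le2^{-q}+1024Ak\beta^2X\le5S\beta^2X.\qquad\square$$

**Lemma B.4 (One more level).** *Consider the fitting of $g^i$ in some stage $n$, and let $X\ge AT\rho$. Suppose that $g^0,\dots,g^{i-1}$ are $X$-accurate, that the recursive call satisfies $\mathrm{err}_i(c;\mu)\le7S\beta^2X$, and that (1) holds with $f=G^i$. Then $g^i$ is $MX$-accurate.*

*Proof.* By Lemma B.1, (4) and (5),
$$\mathrm{err}_i(\tilde c;\nu_n)\le2\beta^2X+4A\,\mathrm{err}_i(c;\mu)\le29AS\beta^2X. \tag{7}$$
Given $h_t$ and $a$, the label has mean $Q^{\tilde c}(h_t,a)-\frac1A\sum_{a'}Q^{\tilde c}(h_t,a')$. By Jensen's inequality, the squared bias in (1) is therefore at most $B/T$, where
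$$B=E^0\sum_{t\in W_i}\mathrm{Var}_{a\sim p^0}\big(Q^{\tilde c}(h_t,a)-Q^i(s_t,a)\big).$$

For $t<\tau_i$, the variance is at most $E_{a\sim p^0}(\mathrm{Adv}^{\tilde c}-\mathrm{Adv}^{\pi^i})^2$. At these times $L^i_t\ge1/4$ for every action, and $\tilde c$ has not quit. Changing measure to $\tilde c$ and applying Lemma B.2, we find that these terms sum to at most $3200\,\mathrm{err}_i(\tilde c;\nu_n)$.

For $t=\tau_i<T$, every action leads to a handover to $c$. The variance is then at most the mean of $(V^c-V^{\pi^i})^2(s_{t+1})$ after a uniform action. Under $P^0$, the state $s_{\tau_i+1}$ is exactly the handover state of $\mu$. By Lemma B.2, this term contributes at most $2\,\mathrm{err}_i(c;\mu)$. For $t=T$, the variance is zero.

With (7), we get $B\le(3200\cdot29+7)AS\beta^2X=92807\,AS\beta^2X$. The examples use a uniform time and a uniform action, so (1) gives
$$E^0\sum_{t\in W_i}\max_a(g^i-G^i)^2\le AT\,E(g^i-G^i)^2\le\alpha AB+AT\rho\le MX.\qquad\square$$

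*Proof of Theorem 3.5.* The number $N_j$ of oracle calls at level $j$ satisfies $N_0=0$ and $N_j=S\sum_{i<j}(1+N_i)$. Thus $N_j=(S+1)^j-1$. Given the past, each call receives independent and identically distributed examples. By a union bound, (1) holds in all calls with probability at least $1-\delta$. Assume that it does.

Let $X_i=M^iAT\rho$. We first check that $X_0\ge2^{-q}$. Put $\Lambda=\alpha Ak\beta\ge2$. Then $M\le2^{25}\Lambda^3q$, and
$$k\log_2q=k\log_2k+k\log_2(q/k)\le k\log_2\Lambda+k+q/2.$$
Since $X_0\ge\epsilon^2/M^k$,
$$\log_2(1/X_0)\le30k\log_2\Lambda+2\log_2(1/\epsilon)+q/2\le q.$$

We claim that every $g^i$ fitted anywhere in the recursion is $X_i$-accurate. For $i=0$ the labels are unbiased, so (1) gives the claim. Suppose it holds for all indices below $i$. By Lemma B.3, every call to NEST at level $i$ has error at most $7S\beta^2X_{i-1}$. Lemma B.4 then gives the claim for $i$.

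A last use of Lemma B.3 shows that, for any roll-in $\nu$,
$$\mathrm{err}_k(\mathrm{NEST}(k,\nu);\nu)\le7S\beta^2X_{k-1}\le M^kT\rho=\epsilon^2/2. \tag{8}$$
Lemma B.2 and Jensen's inequality over the initial state give total variation distance at most $\epsilon$.

For general weights, (5) holds by the same argument with $|w_{il}|$ in place of $\eta_l$. The only other use of the update rule was to bound the quitting probability in Lemma B.3, which was also the only use of $q$. When $S=T$, that probability is zero, because each stage lasts at least one timestep. $\square$

### B.3 Proofs of the corollaries

*Proof of Corollary 3.6.* By Lemma A.1 and Theorem 3.5, the number of episodes is
$$O\big((S+1)^{2k}M^k\,Td/\epsilon^2\big)\le(Ak\beta)^{O(k)}\big(k+\log(1/\epsilon)\big)^{3k}\,Td/\epsilon^2.$$
The first claim follows from $(k+x)^{3k}\le(3k)^{3k}e^x$.

An integer schedule with $H(\eta)\le H$ has $k\le H$ and $\beta\le A^{H/k}$. So there are at most $HA^H$ such schedules. Run NEST on each with failure probability $\delta/2$. Estimate each output's return to within $\epsilon/2$, using $O(\log(HA^H/\delta)/\epsilon^2)$ episodes per output, and keep the best. $\square$

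*Proof of Corollary 3.7.* Consider $\pi^{j+1}\propto\exp(\lambda Q^{\pi^j})$ with $\lambda\ge1$, and let $\xi_j=\|Q^{\pi^j}-Q^{\bar\pi^j}\|_\infty$. By Lemma B.1, Pinsker's inequality and the gap, $\pi^{j+1}$ and $\bar\pi^{j+1}$ are within total variation distance $\lambda\xi_j+Ae^{-\lambda\Delta}$ in each state. Their Q-functions and returns differ by at most $T$ times this amount. Since $\xi_0=0$, all these differences through step $k$ are at most
$$\xi=(2T\lambda)^kAe^{-\lambda\Delta}.$$

Each $G^j$ with $j<k$ is thus within $2\xi$ of a member of $\mathcal F$. Apply Lemma A.1 at accuracy $\rho/4$. The triangle inequality gives
$$\|g-G^j\|_2^2\le32\|\bar y-G^j\|_2^2+\rho/2+136\xi^2.$$
Use the second part of Theorem 3.5 with $\alpha=32$ and $\beta=\lambda$. Take $\lambda=Ck\Delta^{-1}\log(ATk/(\Delta\epsilon))$ for a large absolute constant $C$. Then $136\xi^2\le\rho/2$ and $\xi\le\epsilon$, so (1) holds at the one accuracy $\rho$ that the proof uses. Counting episodes as in Corollary 3.6 finishes the proof. $\square$

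*Proof of Corollary 3.8.* We follow SQIRL, replacing its random rollouts with NEST. Set $\zeta^2=\epsilon\Delta^2/(4AT(16A)^n)$, and learn the decision rules for $t=1,\dots,T$ in order.

Let $t'=\min\{t+n-1,T\}$. Let $\nu$ follow the learned rules before time $t$ and act uniformly at times $t,\dots,t'$. Run $\mathrm{NEST}(k,\nu)$ at accuracy $\zeta$. By (8) and Lemma B.2, the resulting reward-to-go from time $t'$ has mean squared bias at most $\zeta^2$ as an estimate of $U^{n-(t'-t)}$. When $t'=T$, this holds because every $U^l$ equals the reward at time $T$.

Regress on this label. Then work back to time $t$ by regressing on $R+\max_{a'}g(s',a')$, where $g$ is the previous fit. Use fresh data and $\rho=\zeta^2$ each time. Because the next action is uniform, each label's squared bias is at most $A$ times the previous mean squared error. By Lemma A.1, the final mean squared error for $U^n$ is at most $(16A)^n\zeta^2$.

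Act greedily on the final fit. By Markov's inequality, the chosen action fails to maximize $U^n$ with probability at most $4A(16A)^n\zeta^2/\Delta^2=\epsilon/T$. The learned policy therefore agrees with an optimal policy except with probability $\epsilon$. Divide $\delta$ among the at most $T(n+1)$ subroutines, and apply Corollary 3.6 at accuracy $\zeta$ to count the episodes. $\square$

### B.4 Proof of Theorem 4.1

Let $\ell$ be the largest integer with $A^{\ell-1}\le\sqrt\lambda$, and set $T=k\ell$. We have $A^\ell\le Ak^2\lambda\le A\lambda^3\le A^{7\ell}$, so $H/7\le T\le H$. Also $T\le\lambda^2$. If $C$ is large enough, then $\frac34\sqrt\lambda\ge\log(4AT)$.

The states are action prefixes. One of the $A^T$ action sequences earns reward 1 at its last step, and all other rewards are zero. Let $\mathcal F$ consist of $G^0,\dots,G^{k-1}$ for each choice of that sequence.

We show by induction that $\pi^j$ takes the correct action with probability at least $1-1/(4T)$ in each of the last $j\ell$ states of the rewarded path. The case $j=0$ is empty. Wrong actions have value zero, so every iterate takes the correct action with probability at least $1/A$ everywhere on the path. Given the claim for $j$, the correct action in each of the last $(j+1)\ell$ states has
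$$Q^j\ge\tfrac34A^{-(\ell-1)}\ge\tfrac34\lambda^{-1/2}.$$
Its logit under $\pi^{j+1}$ thus exceeds the others by at least $\log(4AT)$, which proves the claim for $j+1$. Hence $J(\pi^k)\ge3/4$.

Now choose the rewarded sequence uniformly at random. An algorithm learns nothing about it, other than which sequences have failed, until it plays that sequence. Treating a run of the output policy as one further attempt, we see that its expected return after $N$ episodes is at most $(N+1)/A^T$. The required guarantee makes this expectation at least $1/4$. $\square$

### B.5 Proof of Proposition 4.2

There is a chain $s_1,\dots,s_n$, starting at $s_1$, with actions *go* and *stop*. Going moves along the chain, and going at $s_n$ pays 1 and moves to a sink. Stopping at $s_t$ leads to one of two waiting tracks:

- With probability $t/n$, it leads to a track that pays $0.3$ at time $T$.
- Otherwise, it leads to a track that reaches a state $x$ at time $T$. At $x$, one action pays $1/2$ and the other pays 0.

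If the better action at $x$ has probability $\theta$, then stopping at $s_t$ is worth
$$v_t(\theta)=0.3\,t/n+(1-t/n)\,\theta/2.$$
At $\theta=1/2$, this increases by $1/(20n)$ per timestep. The random policy's value of going at $s_t$ is a weighted average of $v_{t+1},\dots,v_n$ and 1. So the MDP is 1-QVI-solvable with gap $1/(20n)$. When $\theta\ge0.7$, however, $v_t$ *decreases* by at least $1/(20n)$ per timestep.

Call $s_t$ *deep* if $t-1\ge n/3$. First consider the iterates whose cumulative step size is at most $1.7$. They go with probability in $[0.15,0.85]$ at every chain state. They visit $x$ with probability at least $0.15(1-1/n)\ge1/N$, so $x$ is updated each time. They visit each deep state with probability at most $0.85^{n/3}<1/N$, so no deep state is updated.

Consequently, the first iterate whose cumulative step size exceeds $1.7$, if there is one, is still uniform at all deep states. It has $\theta\ge1/(1+e^{-0.85})>0.7$, and $\theta$ never decreases afterwards.

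We show by induction that all later iterates go with probability at most $1/2$ at every deep state. Under this hypothesis, a deep state $s_t$ is updated only if $t\le n/3+2+\log_2N\le n/2$. At such a state, the value of going is at most
$$v_{t+1}+2^{-(n-t)}\le v_t-\frac1{20n}+2^{-n/2}<v_t.$$
The update therefore lowers the probability of going, which completes the induction.

There are at least $n/2$ deep states. So every iterate collects the reward 1 with probability at most $2^{-n/2}$, and all other outcomes pay at most $1/2$. $\square$
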